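# Finite Universal Models for Tree-Shaped Queries and Ontology Learning with Inverse Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of a knowledge base is *tree-universal* if it returns exactly the certain answers to all tree-shaped queries, that is, to all $\mathcal{ELI}$ concepts. Finite models of this kind are what a teacher needs in order to present an ontology through positive interpretations. They always exist if inverse roles are excluded from both the ontology and the queries, but may fail to exist otherwise. We prove that their existence is decidable for $\mathcal{ELHI}$ knowledge bases, and Tower-complete under elementary reductions. The same holds for the existence of a finite admissible learning set, in the sense of Klarman and Britz, for the fragment $\mathcal{ELI}^{\mathrm{rhs}}$, whose left-hand sides are conjunctions of concept names. Both lower bounds hold for OWL 2 QL ontologies with a single role name, and the smallest learning set can have non-elementary size. Given an admissible learning set, an $\mathcal{ELI}^{\mathrm{rhs}}$ TBox can be identified without any oracle.

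## 1 Introduction

An ontology can be read off from data only if the data rule out the axioms that do not follow from it. Klarman and Britz [1] formalized this requirement for Description Logic (DL) TBoxes. They call a finite set of finite models *admissible* if it refutes every inclusion of the target language that the TBox does not entail. They proved that such a set exists for every TBox in $\mathcal{EL}^{\mathrm{rhs}}$, where existential restrictions appear only on right-hand sides, and that it suffices for unsupervised learning. They asked whether other lightweight fragments behave similarly.

We study the effect of inverse roles, a basic feature of OWL 2 QL. Consider

$$\mathcal T_1=\{A\sqsubseteq\exists r.B,\ B\sqsubseteq\exists r.B\},\qquad \mathcal T_2=\{A\sqsubseteq\exists r.A,\ A\sqsubseteq\exists r^-.A\}.$$

The first TBox entails $A\sqsubseteq\exists r^m.\exists(r^-)^n.A$ exactly when $m=n$, and no finite set of finite models draws that distinction. For the second, a reflexive point in $A$ and an isolated point outside $A$ are admissible. Both TBoxes generate infinite chains from an instance of $A$, so chase termination does not explain the difference.

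The underlying question also arises in ontology-based data access. When can a knowledge base be replaced by one finite model on which all tree-shaped queries, evaluated without rewriting or filtering, return their certain answers? We show that this is decidable for $\mathcal{ELHI}$, and that the problem is complete for the non-elementary class Tower. The same complexity follows for the existence of admissible learning sets in $\mathcal{ELI}^{\mathrm{rhs}}$. Hardness needs only axioms of the forms $A\sqsubseteq B$, $A\sqsubseteq\exists r.B$ and $A\sqsubseteq\exists r^-.B$. Thus inverse roles turn a property of all $\mathcal{EL}^{\mathrm{rhs}}$ TBoxes into one that no elementary algorithm can recognize.

Sections 2 and 3 fix the logic and the learning model. Section 4 characterizes the existence of finite tree-universal models and bounds their size from both sides. Section 5 gives the algorithms. Section 6 discusses earlier work, and Section 7 lists open problems. Full proofs are in the appendix.

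## 2 Description Logic Preliminaries

A *role* $R$ is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. The $\mathcal{ELI}$ concepts are given by

$$C,D::=\top\mid A\mid C\sqcap D\mid\exists R.C.$$

An $\mathcal{ELHI}$ *TBox* $\mathcal T$ is a finite set of concept inclusions $C\sqsubseteq D$ and role inclusions $R\sqsubseteq S$. We write $R\le S$ if $R\sqsubseteq S$ follows from the role inclusions by reflexivity, transitivity and inversion. The language $\mathcal{ELI}^{\mathrm{rhs}}$ consists of the concept inclusions whose left-hand side is a possibly empty conjunction of concept names.

A *knowledge base* $\mathcal K$ consists of a TBox and a non-empty finite set of assertions $C(a)$ and $r(a,b)$. The semantics is the usual one, without the unique name assumption. Concepts and interpretations are taken over a finite vocabulary, by default that of the TBox or knowledge base at hand. We call $e$ an *$R$-neighbour* of $d$ in $\mathcal I$ if $(d,e)\in R^{\mathcal I}$.

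**Definition 1 (Tree-universal model).** *A model $\mathcal I$ of $\mathcal K$ is* tree-universal *if $a^{\mathcal I}\in C^{\mathcal I}$ implies $\mathcal K\models C(a)$, for all individuals $a$ of $\mathcal K$ and all $\mathcal{ELI}$ concepts $C$.*

A *simulation* is a relation $Z$ between two interpretations such that, whenever $dZe$, every concept name true at $d$ is true at $e$, and every $R$-neighbour of $d$ is related to an $R$-neighbour of $e$. Here $R$ ranges over all roles, including inverses. We write $d\preceq e$ if some simulation relates $d$ to $e$. The elements are *equivalent*, written $d\sim e$, if $d\preceq e\preceq d$.

If $d\preceq e$, then every concept true at $d$ is true at $e$. The converse holds when the interpretation containing $e$ is finitely branching. Every element is equivalent to its class in the quotient of its interpretation by $\sim$.

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$. The class Tower consists of the problems decidable in time $\mathrm{tower}(p(n))$ for some elementary function $p$. Hardness refers to elementary-time many-one reductions [2].

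## 3 Learning Model

We use the framework of [1] with $\mathcal{ELI}^{\mathrm{rhs}}$ as the target language. The teacher holds a TBox $\mathcal T$ in this language. The learner receives its vocabulary and a *learning set* $\mathcal S$, which is a finite set of finite models of $\mathcal T$, and has to produce a TBox equivalent to $\mathcal T$.

**Definition 2 (Admissibility).** *A learning set $\mathcal S$ is* admissible *for $\mathcal T$ if every $\mathcal{ELI}^{\mathrm{rhs}}$ inclusion that holds in all members of $\mathcal S$ is entailed by $\mathcal T$.*

For a conjunction $C$ of concept names, let $\mathcal S_C$ be the direct product of all pointed interpretations $(\mathcal I,d)$ with $\mathcal I\in\mathcal S$ and $d\in C^{\mathcal I}$. Its distinguished point interprets an individual $a$. The empty product is one point carrying all concept names and all loops.

**Lemma 1 (Product lemma).** *A learning set $\mathcal S$ is admissible for an $\mathcal{ELI}^{\mathrm{rhs}}$ TBox $\mathcal T$ iff $\mathcal S_C$ is a tree-universal model of $(\mathcal T,\{C(a)\})$ for every conjunction $C$ of concept names. An admissible learning set exists iff each of these knowledge bases has a finite tree-universal model.*

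## 4 Finite Learning Sets

By Lemma 1, it suffices to study tree-universal models. Fix an $\mathcal{ELHI}$ knowledge base $\mathcal K$ of size $n$ with TBox $\mathcal T$, and put $N=4^n$.

We absorb the assertions into concepts by means of simulation quantifiers [3]. For an individual $a$, an element $d$ satisfies $\mathsf{sim}_a$ if there is a relation $Z$ between individuals and elements such that $aZd$ and, whenever $bZe$:

- $e$ satisfies $C$ for each assertion $C(b)$;
- for each assertion $r(b,b')$, respectively $r(b',b)$, some $r$-neighbour, respectively $r^-$-neighbour, $e'$ of $e$ has $b'Ze'$.

Like ordinary concepts, $\mathsf{sim}_a$ is preserved by simulations.

Let $\mathit{cl}$ consist of the subconcepts of $\mathcal K$ and all $\mathsf{sim}_a$, so that $|\mathit{cl}|\le n$. A *type* is a subset of $\mathit{cl}$ closed under consequence in the models of $\mathcal T$. We identify it with its conjunction. The least type containing $\mathsf{sim}_a$ is denoted by $t_a$.

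A pair $(R,t')$ of a role and a type is *at least as strong as* $(S,t'')$ if $R\le S$ and $t'\supseteq t''$. The *steps* of a type $t$ are the maximally strong pairs $(R,t')$ with $\mathcal T\models t\sqsubseteq\exists R.t'$, where of several equally strong pairs we keep one. There are at most $N$ types and at most $N$ pairs.

A *path* of length $m$ is a sequence $u=t_0R_1t_1\cdots R_mt_m$ in which each $(R_i,t_i)$ is a step of $t_{i-1}$. We put $\mathrm{tp}(u)=t_m$. Prefixes, suffixes and factors of paths always begin and end with a type. The paths form an interpretation, the *canonical forest*. A concept name holds at $u$ iff it belongs to $\mathrm{tp}(u)$, and the *child* $uRt$ is an $S$-neighbour of its *parent* $u$ iff $R\le S$. There are no other edges. The roots of the forest are the types.

**Lemma 2 (Canonical forest).** *Let $d$ be an element of a model of $\mathcal T$.*

1. *A path $u$ satisfies exactly those members of $\mathit{cl}$ that lie in $\mathrm{tp}(u)$. Hence the canonical forest is a model of $\mathcal T$.*
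2. *For a root $t$, we have $t\preceq d$ iff $d$ satisfies $t$.*
3. *We have $uRt\preceq d$ iff $d$ satisfies $t$ and $u\preceq e$ for some $R^-$-neighbour $e$ of $d$.*

It follows that

$$u\preceq v\ \text{ and }\ \mathrm{tp}(u)=\mathrm{tp}(v)\quad\text{imply}\quad uRt\preceq vRt.\tag{1}$$

Thus appending steps preserves $\sim$, and every suffix $x$ of $u$ satisfies $x\preceq u$.

**Definition 3 (Reduced and sensitive paths).** *A path ending in $sRtSt'$ is* redundant *if $R^-\le S$ and $s\supseteq t'$. A path is* reduced *if no prefix of it is redundant. Let $U$ be the set of reduced paths that start with some $t_a$. A path* occurs *if it is a factor of a member of $U$.*

*A path $u$ is* local *if $u\preceq\mathrm{tp}(u)$. It is* sensitive *if none of its prefixes of positive length is local.*

A redundant child supplies a witness that the grandparent supplies already. A local path satisfies only the consequences of its type, so its ancestors are invisible to queries.

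**Theorem 1 (Characterization).** *An $\mathcal{ELHI}$ knowledge base has a finite tree-universal model iff its occurring sensitive paths have bounded length. If $\ell$ is such a bound, there is a tree-universal model with at most $N^{\ell+2}$ elements.*

*Proof sketch.* Every finite tree-universal model contains an element equivalent to each member of $U$, and conversely $U/{\sim}$ yields a tree-universal model. Each path is equivalent to a sensitive suffix of itself. Equivalent paths lie at the same distance from their longest local prefixes. ❑

This criterion is not yet effective. A path is local if its ancestors can be matched by a walk in the tree below its type. Such a walk moves both down and up, like the stack of a nondeterministic pushdown automaton. We therefore face a question about all inputs of such an automaton, and questions of that kind are usually undecidable. The next lemma limits what the stack can do.

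**Lemma 3 (Return lemma).** *Let $t_0R_1t_1\cdots R_mt_m$ be reduced. Let $v_m,\dots,v_0$ be paths such that $v_m$ is a root, $v_{i-1}$ is an $R_i^-$-neighbour of $v_i$, and $\mathrm{tp}(v_i)\supseteq t_i$ for all $i$. If $v_g$ is the parent of $v_{g+1}$, then $\mathrm{tp}(v_g)\supsetneq t_g$.*

Define $b_{n+1}=0$ and $b_j=N^2\cdot2^{N^{b_{j+1}+3}}$ for $0\le j\le n$. Put $\beta(n)=N^{b_0+2}$, so that $\beta(n)\le\mathrm{tower}(O(n))$.

**Theorem 2 (Size bound).** *If an $\mathcal{ELHI}$ knowledge base of size $n$ has a finite tree-universal model, then it has one with at most $\beta(n)$ elements.*

*Proof sketch.* We bound the occurring sensitive paths whose types have at least $j$ members, by downward induction on $j$. By Lemma 3, the part of a stack to which a matching walk returns contains only larger types. By induction, that part is equivalent to a short path. Hence a finite automaton detects the first local prefix of positive length, and a sensitive path longer than $b_j$ could be pumped. ❑

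A non-elementary bound cannot be avoided. Call a TBox *simple* if it has one role name $r$ and only axioms $A\sqsubseteq B$, $A\sqsubseteq\exists r.B$ and $A\sqsubseteq\exists r^-.B$, where $A$ and $B$ are concept names. Simple TBoxes belong both to $\mathcal{ELI}^{\mathrm{rhs}}$ and to OWL 2 QL.

**Theorem 3 (Lower bounds).**

1. *It is Tower-hard to decide whether a simple TBox has an admissible learning set.*
2. *It is Tower-hard to decide whether a simple TBox, together with one assertion $P(a)$ for a concept name $P$, has a finite tree-universal model.*
3. *There are simple TBoxes of size $2^{O(k)}$ that have admissible learning sets, but none with fewer than $\mathrm{tower}(k)$ elements in total.*

*Proof sketch.* The branches of the tree model spell candidate tilings. A walk compares two adjacent rows by descending along one and returning along the other. If it finds an error, it reaches an element that simulates everything, which makes the ancestors of its starting point invisible.

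The branches used for these comparisons must themselves fall into finitely many classes, so they cannot be plain counters. We let them spell tilings of a lower level, which are checked in the same way. Each level gains one exponential. ❑

## 5 Teaching and Learning Algorithms

Both algorithms use the following test.

**Lemma 4 (Verification).** *It is decidable in elementary time whether a given finite interpretation is a tree-universal model of a given $\mathcal{ELHI}$ knowledge base.*

**Algorithm 1** Computing a finite tree-universal model.

> **Input:** an $\mathcal{ELHI}$ knowledge base $\mathcal K$ of size $n$
> 1. For every interpretation $\mathcal I$ with at most $\beta(n)$ elements, return $\mathcal I$ if it is a tree-universal model of $\mathcal K$.
> 2. Return "none exists".

**Theorem 4 (Existence is Tower-complete).** *The following problems are Tower-complete, and in both a witness can be computed whenever one exists:*

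1. *whether an $\mathcal{ELHI}$ knowledge base has a finite tree-universal model;*
2. *whether an $\mathcal{ELI}^{\mathrm{rhs}}$ TBox has an admissible learning set.*

*Proof.* By Theorem 2 and Lemma 4, Algorithm 1 is correct and runs in time $\mathrm{tower}(O(n))$. For the second problem, run it on each of the knowledge bases of Lemma 1. Hardness is Theorem 3. ❑

**Algorithm 2** Learning $\mathcal{ELI}^{\mathrm{rhs}}$ TBoxes without an oracle.

> **Input:** a finite vocabulary $\Sigma$ and a learning set $\mathcal S$
> 1. Enumerate the $\mathcal{ELI}^{\mathrm{rhs}}$ TBoxes $\mathcal H$ over $\Sigma$.
> 2. Return the first $\mathcal H$ such that every $\mathcal S_C$ is a tree-universal model of $(\mathcal H,\{C(a)\})$ over $\Sigma$.

**Theorem 5 (Correct identification in $\mathcal{ELI}^{\mathrm{rhs}}$).** *If $\mathcal S$ is admissible for an $\mathcal{ELI}^{\mathrm{rhs}}$ TBox $\mathcal T$ with vocabulary $\Sigma$, then Algorithm 2 returns a TBox equivalent to $\mathcal T$.*

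*Proof.* By Lemma 1, $\mathcal T$ passes the test, so the algorithm halts. Any TBox that passes entails exactly the $\mathcal{ELI}^{\mathrm{rhs}}$ inclusions true in $\mathcal S$. Hence $\mathcal H$ and $\mathcal T$ entail each other. ❑

## 6 Related Work

The closest work is that of Klarman and Britz [1]. Definition 2 is theirs, and Lemma 1 adapts their minimal model lemma. Admissible learning sets are the DL counterpart of Armstrong databases [4]. The opposite task, axiomatizing a given finite interpretation, is always solvable in $\mathcal{EL}$ [5] and in $\mathcal{ELI}$ [6].

Funk, Hosemann and Lutz [7] recently showed that primitive $\mathcal{ELI}$ ontologies, whose inclusions have a concept name on the left, are finitely characterizable within their class by positive and negative *pointed* examples. A positive pointed example satisfies the axioms at one element and need not be a model, so that result does not settle admissibility. They also use concepts that descend along $r$ and return along $r^-$, as in our $\mathcal T_1$, to show limitations of non-pointed examples.

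Tree-universal models are the materializations for $\mathcal{ELI}$ queries of Lutz and Wolter [8], who do not require finiteness. The combined approach to query answering [9] builds finite models that are exact for $\mathcal{EL}$ concepts and rewrites other queries to discard spurious matches. Funk, Jung and Lutz [10] obtain finite models, under $\mathcal{EL}$ ontologies with range restrictions, that are exact for symmetry-free $\mathcal{ELI}$ concepts. Hernich [11] decides, for guarded rules, whether a finite model maps homomorphically into all models. That property is stronger than ours, as $\mathcal T_2$ shows. We know of no earlier decidability result for either problem in Theorem 4.

Our problem is an instance of regularity modulo simulation equivalence, for pushdown graphs whose edges can be traversed both ways. Kučera and Mayr [12] decide simulation between a pushdown process and a *given* finite system, and Lemma 4 rests on their result. Discarding dominated transitions, as in the passage to reduced paths, is also a known device in that area [12]. The nested counters of our lower bound go back to Stockmeyer [13]. Writing alternate rows backwards so that a stack can compare them is classical too [14].

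## 7 Conclusions and Outlook

We have determined when an $\mathcal{ELHI}$ knowledge base can be replaced by a finite model for all tree-shaped queries, and hence when an $\mathcal{ELI}^{\mathrm{rhs}}$ TBox has an admissible learning set. Both questions are decidable, and neither has an elementary solution.

Lemma 1 extends to any finite set of permitted left-hand sides. Admissibility with respect to *all* $\mathcal{ELI}$ inclusions involves infinitely many left-hand sides and is not covered by our results. We also leave open the extension to queries of bounded treewidth and to guarded rules, and the complexity of the learner's task, since Algorithm 2 merely enumerates hypotheses.

## Appendix

One observation is used in both the upper and the lower bound. In a tree-shaped interpretation, call a node $u$ with parent $p$ a *cut* if $p\preceq c$ for some child $c$ of $u$ that is an $S$-neighbour of $u$ whenever $p$ is.

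**Cut property.** *If $u$ is a cut, then deleting everything outside the subtree of $u$ does not change the concepts true at the nodes of that subtree.*

This follows by induction on concepts. The only possible outside witness for an existential restriction is $p$. It can be replaced by $c$, to which the induction hypothesis applies.

### Proof of Lemma 1.

A concept holds at a tuple in a product iff it holds at every component. Hence $\mathcal S_C$ is a finite model of $(\mathcal T,\{C(a)\})$, and $a$ satisfies $D$ in it iff $\mathcal S\models C\sqsubseteq D$. This gives the first statement and one direction of the second. Conversely, finite tree-universal models for the finitely many $C$ together form an admissible learning set. ❑

### Proof of Lemma 2.

Suppose that $d$ satisfies $\mathrm{tp}(u)$. By the definition of steps, the subtree of $u$ can be mapped homomorphically, from the top down, into the model containing $d$, with $u\mapsto d$. This proves the "if" part of (2). The union of such a map with the greatest simulation proves the "if" part of (3). The "only if" parts follow from statement (1) of the lemma, which we now prove.

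If $\mathcal T\models t\sqsubseteq\exists S.X$ with $X\in\mathit{cl}$, then $t$ has a step $(R,t')$ with $R\le S$ and $X\in t'$. By induction on concepts, every path therefore satisfies the ordinary concepts in its type. The relation $\{(b,u)\mid\mathsf{sim}_b\in\mathrm{tp}(u)\}$ then witnesses the remaining members.

For the converse we use induction on the length of the path. By the "if" part of (2), everything true at a root $t$ is entailed by $t$.

Let $u=pRt$ and $s=\mathrm{tp}(p)$. By induction, $p$ and the root $s$ satisfy the same members of $\mathit{cl}$. The subtrees of $u$ and $sRt$ are isomorphic and are attached by the same roles. Corresponding nodes therefore satisfy the same members of $\mathit{cl}$. For ordinary concepts this is an induction. For $\mathsf{sim}_b$, copy the witnessing relation on the subtree and join it with the greatest witnessing relation on the forest.

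Let $t^*\supseteq t$ be the set of members of $\mathit{cl}$ true at $u$. The root $s$ satisfies $\exists R.t^*$, so $\mathcal T\models s\sqsubseteq\exists R.t^*$. Since $(R,t)$ is maximally strong, $t^*=t$. ❑

### Proof of Theorem 1.

We start with two remarks. By the maximality of steps, a non-redundant child $uRt$ is the only $R$-neighbour of $u$ whose type includes $t$. A redundant child $uRt$ is simulated by the parent of $u$, by Lemma 2(3), and that parent is an $R$-neighbour of $u$. The second remark gives:

$(*)$ If $x\preceq y$ and $y$ is reduced, then every $R$-neighbour of $x$ is simulated by a reduced $R$-neighbour of $y$.

*Claim 1. There is a tree-universal model with domain $U/{\sim}$. If some tree-universal model is finite, then $U/{\sim}$ is finite.*

Let the classes inherit concept names and edges from their members. Interpret $a$ as $[t_a]$, add the edges required by the role assertions, and close under the role inclusions.

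By $(*)$, the relation $\{(x,[u])\mid x\preceq u\}$ is a simulation. So is $\{([u],x)\mid u\preceq x\}$. For inherited edges this is immediate. For an edge added for $r(a,b)$, any $x\succeq t_a$ satisfies $\mathsf{sim}_a$. It therefore has an $r$-neighbour satisfying $\mathsf{sim}_b$, and this neighbour simulates $t_b$. The inverse direction is symmetric.

Thus $u\sim[u]$, and we have a model of $\mathcal K$. It is tree-universal, because in every model $\mathcal J$ of $\mathcal K$ the element $a^{\mathcal J}$ satisfies $\mathsf{sim}_a$ and so simulates $t_a$.

Now let $\mathcal I$ be finite and tree-universal. Then $t_a$ and $a^{\mathcal I}$ satisfy the same concepts, so they are equivalent. Suppose that $u\sim d\in\Delta^{\mathcal I}$ and $uRt\in U$. There are $R$-neighbours $e$ of $d$ and $v$ of $u$ with $uRt\preceq e\preceq v$. By the first remark, $v=uRt$. By induction, every member of $U$ is equivalent to an element of $\mathcal I$.

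*Claim 2. Let $u=pRt$.*

- *(a) The path $u$ is local iff $p\preceq uSt'$ for some step $(S,t')$ of $t$ with $S\le R^-$.*
- *(b) If $u$ is local and $p$ is not, then such a child $uSt'$ is not redundant.*
- *(c) If $u\sim u'$ and $u$ is not local, then $u'$ has a parent equivalent to $p$.*

(a) If $u\preceq t$, then $p\preceq tSt'\preceq uSt'$ for a suitable step. Conversely, such a step makes $u$ a cut, and the subtree of $u$ is isomorphic to the tree of $t$.

(b) Since $u\sim t$, we have $p\preceq tSt'$ by (1). Suppose that $uSt'$ is redundant. Then $R^-\le S$ and $\mathrm{tp}(p)\supseteq t'$, so $\mathrm{tp}(p)=t'$. Hence $t'Rt$ is a path, it is an $S^-$-neighbour of $t'$, and it simulates $t$. Lemma 2(3) gives $tSt'\preceq t'$. So $p$ is local, a contradiction.

(c) There are $R^-$-neighbours $v$ of $u'$ and $w$ of $u$ with $p\preceq v\preceq w$. By (a), $w$ is not a child of $u$. Thus $w=p$ and $p\sim v$. If $v$ were a child $u'St'$, then (1) would give $p\preceq uSt'$, again contradicting (a).

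To finish, let $\delta(u)$ be the distance from $u$ to its longest local prefix. Locality is invariant under $\sim$, so by (c) the same is true of $\delta$. Suppose that a sensitive path of length $m$ is a suffix of $u\in U$. A suffix of a local path is local, so $\delta(u)\ge m$. Arbitrarily long occurring sensitive paths therefore make $U/{\sim}$ infinite.

Conversely, replace the longest local prefix of a path by its type. By (1), this changes the class neither of the path nor of its longer prefixes. Hence:

$(**)$ Every path is equivalent to a sensitive suffix of itself.

There are at most $N^{\ell+2}$ paths of length at most $\ell$. Claim 1 now gives the theorem. ❑

### Proof of Lemma 3.

Suppose that $\mathrm{tp}(v_g)=t_g$. We show by induction that $v_i=v_{i-1}R_it_i$ for all $i>g$.

The path $v_i$ is an $R_i$-neighbour of $v_{i-1}$ whose type includes $t_i$. For $i=g+1$ it is a child of $v_{i-1}$ by assumption. For larger $i$ it is also a child. Otherwise it would be the parent $v_{i-2}$, which would give $R_{i-1}^-\le R_i$ and $t_{i-2}\supseteq t_i$, although the given path is reduced. Since $v_{i-1}$ has type $t_{i-1}$ and $(R_i,t_i)$ is maximally strong, this child is $v_{i-1}R_it_i$.

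It follows that $v_m$ is not a root, a contradiction. ❑

### Proof of Theorem 2.

Assume that a finite tree-universal model exists. A *$j$-path* is an occurring path all of whose types have at least $j$ members. We prove by downward induction on $j$ that sensitive $j$-paths have length at most $b_j$. The case $j=0$ and Theorem 1 then give the result.

There are no $(n+1)$-paths. Assume the statement for $j+1$, and let $Q$ be the set of all paths of length at most $b_{j+1}+1$. Then $|Q|\le N^{b_{j+1}+3}$. For a path with prefixes $u_i=t_0R_1t_1\cdots R_it_i$, define

$$\begin{aligned}Z_0&=\{q\in Q\mid\mathrm{tp}(q)\supseteq t_0\},\\ Z_i&=\{q\in Q\mid\mathrm{tp}(q)\supseteq t_i\text{, and some }R_i^-\text{-neighbour of }q\text{ simulates a member of }Z_{i-1}\}.\end{aligned}$$

The set $Z_i$ depends only on $Z_{i-1}$, $R_i$ and $t_i$. By Lemma 2, $u_i\preceq q$ for all $q\in Z_i$. In particular, $t_i\in Z_i$ implies that $u_i$ is local.

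*Claim. If $u_m$ is a local $j$-path and $u_{m-1}$ is not local, then $t_m\in Z_m$.*

Call a path starting with $t_m$ *usable* if appending its steps to $u_m$ gives a reduced path. Usable paths occur, because redundancy involves only two consecutive steps and $u_m$ has positive length.

By Claim 2(a,b) in the proof of Theorem 1, and by (1), there is a usable path $c=t_mSt'$ with $S\le R_m^-$ and $u_{m-1}\preceq c$. It follows that $(*)$ remains true with "usable" in place of "reduced". Indeed, a reduced neighbour of a usable path is usable unless it is a child $t_mS't''$ of the root such that $u_mS't''$ is redundant. In that case

$$t_mS't''\preceq u_mS't''\preceq u_{m-1}\preceq c\quad\text{and}\quad S\le R_m^-\le S',$$

so $c$ can be taken instead.

Starting from $u_m\preceq v_m:=t_m$, we thus find usable paths $v_{m-1},\dots,v_0$ such that $u_i\preceq v_i$ and $v_{i-1}$ is an $R_i^-$-neighbour of $v_i$. Let $h_i$ be the shortest of $v_i,\dots,v_0$. These paths form a walk in a tree, so $h_i$ is a prefix of all of them. Let $y_i$ be the suffix of $v_i$ obtained by replacing $h_i$ with $\mathrm{tp}(h_i)$.

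Making the same replacement in $v_{i-1}$ gives an $R_i^-$-neighbour of $y_i$. This neighbour has $y_{i-1}$ as a suffix and therefore simulates it.

Every type on $y_i$, except the last, belongs to an ancestor of $v_i$ that the walk later enters from a child. By Lemma 3, such a type has at least $j+1$ members. So either $y_i$ has length $0$, or its parent is a $(j+1)$-path. By $(**)$, the induction hypothesis and (1), $y_i$ is equivalent to some $q_i\in Q$. We take $q_m=y_m=t_m$.

Now $\mathrm{tp}(q_i)\supseteq t_i$, and some $R_i^-$-neighbour of $q_i$ simulates $q_{i-1}$. By induction, $q_i\in Z_i$ for all $i$. This proves the claim.

Suppose that a sensitive $j$-path is longer than $b_j\ge N^22^{|Q|}$. Then $t_i\notin Z_i$ for all $i\ge1$, and two indices $1\le g<h$ have the same tuple $(t_{i-1},R_i,t_i,Z_i)$. Extend $u_h$ by repeating the steps $g+1,\dots,h$ any number of times.

The result contains no new factor of length two, so it is again a $j$-path. Its pairs $(t_i,Z_i)$ with $i\ge1$ all appeared before, so still $t_i\notin Z_i$. Since $u_1$ is not local, the claim shows that no longer prefix is local. We obtain arbitrarily long occurring sensitive paths, contradicting Theorem 1. ❑

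### Proof of Theorem 3.

**Tilings.** A *tiling system* consists of a finite set $D$ of tiles, border sets $D^-,D^+\subseteq D$, and two relations on $D$. We require that $\mathrm{Hor}\subseteq(D\setminus D^+)\times(D\setminus D^-)$, and that $\mathrm{Ver}$ relates only tiles that agree on membership in $D^-$ and in $D^+$. A *tiling* is a matrix of tiles with first column in $D^-$ and last column in $D^+$, in which horizontally and vertically adjacent entries satisfy $\mathrm{Hor}$ and $\mathrm{Ver}$. The system is *bounded* if for each width the heights of its tilings are bounded.

The *counter system* has tiles consisting of a bit $b$, a carry $e$ and border flags. Left border tiles have $e=1$, and right border tiles have $b\wedge e=0$. Horizontally $e'=b\wedge e$, and vertically $b'=b\oplus e$. The rows spell consecutive binary numbers, so the greatest height for width $n$ is $2^n-1$.

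Let $L$ be in Tower and let $\alpha$ be an input. In elementary time we can compute $k\ge1$ such that $\mathrm{tower}(k)$ exceeds the time and space used on $\alpha$ by a fixed deterministic one-tape machine for $L$. Consider rows of width $n$ that hold an $n$-bit clock and an $n$-cell configuration, subject to the following conditions:

- the clock increases modulo $2^n$ from each row to the next;
- at clock $0$ the configuration is initial for $\alpha$, and at clock $2^n-1$ it is accepting;
- except after clock $2^n-1$, each configuration is followed by its successor, with halting configurations repeated.

A finite automaton reading two consecutive rows in parallel checks these conditions. Take its transitions, with border flags, as tiles. Let $\mathrm{Hor}$ match states, let the borders enforce initial and final states, and let $\mathrm{Ver}$ match row symbols. This is the *machine system*. It is bounded if $\alpha\notin L$, since a full period of the clock contains an accepting computation. If $\alpha\in L$, it has tilings of all heights for every width $n\ge\mathrm{tower}(k)$.

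**Words.** Let $D_1,\dots,D_{k-1}$ be the counter system, and let $D_k$ be any tiling system. We define alphabets $\Gamma_0,\dots,\Gamma_k$ and relations $H_j,V_j\subseteq\Gamma_j^2$. Every letter $x$ has a *class* in $\mathbb Z_3$, a role $R_x\in\{r,r^-\}$, and a *mirror* $\bar x$ with $R_{\bar x}=R_x^-$ and $\bar{\bar x}=x$. The mirror $\bar w$ of a word is obtained by reversing it and mirroring each letter.

Let $\Gamma_0=\{p,q,\bar p,\bar q\}$, with all classes $0$ and $R_p=R_q=r$. Put $H_0=\{(p,q),(\bar q,\bar p)\}$ and $V_0=\emptyset$.

For $j\ge1$, the letters of $\Gamma_j$ are the tuples

$$x=(b,d,h,v,c)\in\Gamma_{j-1}\times D_j\times\{+,-\}\times\{+,-\}\times\mathbb Z_3.$$

The signs $h$ and $v$ give the horizontal and vertical reading directions. The letter has class $c$, projection $\pi(x)=b$, role $R_b$ and mirror $(\bar b,d,-h,-v,-c)$. Write $\mathrm{Hor}^+$ for $\mathrm{Hor}$ and $\mathrm{Hor}^-$ for its converse, and likewise for $\mathrm{Ver}$. For $y=(b',d',h',v',c')$, let:

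- $(x,y)\in V_j$ iff $b'=\bar b$, $(h',v',c')=(-h,v,c+1)$ and $(d,d')\in\mathrm{Ver}^v$;
- $(x,y)\in H_j$ iff either $(h',v',c')=(h,v,c)$, $(b,b')\in H_{j-1}$ and $(d,d')\in\mathrm{Hor}^h$, or else $d\in D_j^h$ and $(x,y)\in V_j$.

A *row* of a word over $\Gamma_j$ is a maximal factor of constant class. A *defect* is a factor of one of two forms:

- (D1) $xy$ with $(x,y)\notin H_j$;
- (D2) $xuu'y$, where $xu$ has some class $c$, $u'y$ has class $c+1$, $\pi(u')=\overline{\pi(u)}$ and $(x,y)\notin V_j$.

A word is *correct* if it has no defect and, for $j\ge1$, each row projects to a correct word. It is *nearly correct* if it has no defect and, for $j\ge1$, each row without its first letter projects to a nearly correct word. Factors of correct words are correct.

Put $n_0=2$ and $n_j=n_{j-1}(2^{n_{j-1}}-1)$, so that $n_j\ge\mathrm{tower}(j+1)$.

*Claim 1. (a) If $D_k$ is bounded, then the nearly correct words over each $\Gamma_j$ have bounded length. (b) A $D_k$-tiling of width $n_{k-1}$ and height $m$ yields a correct word over $\Gamma_k$ of length $n_{k-1}m$.*

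(a) For $j=0$ the length is at most $2$. For $j\ge1$, rows have bounded length by induction. Since (D1) is absent, $v$ is constant and $h$ alternates from row to row. In each row other than the first and the last, exactly the final tile lies in $D_j^h$, and exactly the initial tile lies in $D_j^{-h}$.

Read two adjacent such rows outwards from their common boundary. Since (D2) is absent, induction shows that their $i$-th letters form a $V_j$-pair as long as both exist. Such pairs agree on border membership, so the two rows have equal length. After the reading directions are undone, these rows form a tiling. Its width is bounded, and hence so is its height.

(b) Suppose that $w$ and $\bar w$ are correct over $\Gamma_{j-1}$, and take a $D_j$-tiling of width $|w|$. List its rows with $v=+$, giving the $i$-th row class $i$. Write them alternately from left to right over $w$ with $h=+$, and from right to left over $\bar w$ with $h=-$. Letters at equal distances from a row boundary belong to the same column. Therefore the resulting word and its mirror are correct. Starting from $pq$, we obtain lengths $n_1,\dots,n_{k-1}$ and finally $n_{k-1}m$.

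**The TBox.** We first use nested concepts, and remove them at the end. A *context* is a sequence $\sigma$ over $\mathbb Z_3$ of length at most $k+1$. Put $\Gamma_\sigma=\Gamma_{k-|\sigma|}$, where $\Gamma_{-1}=\emptyset$, and define $H_\sigma$ and $V_\sigma$ likewise. The concept names are $P$, $\Omega$, $J_\sigma$, and $M_{\sigma,x}$ for $x\in\Gamma_\sigma$. The TBox $\mathcal T$ contains the following axioms.

(T1) $\Omega\sqsubseteq\exists r.\Omega$ and $\Omega\sqsubseteq\exists r^-.\Omega$; $\Omega\sqsubseteq A$ for every concept name $A$; $P\sqsubseteq J_\varepsilon$; and $J_{\sigma c}\sqsubseteq J_\sigma$.

(T2) For $|\sigma|<k$ and $x\in\Gamma_\sigma$:

$$M_{\sigma c,\pi(x)}\sqsubseteq M_{\sigma,x}\ \text{ if $x$ has class }c+1,\qquad M_{\sigma c,\overline{\pi(x)}}\sqsubseteq M_{\sigma,x}\ \text{ if $x$ has class }c.$$

(T3) For $x\in\Gamma_\sigma$: $\ J_\sigma\sqsubseteq\exists R_x^-.(M_{\sigma,x}\sqcap\exists R_x^-.J_\sigma)$.

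(T4) For $x\in\Gamma_\sigma$, two versions of

$$J_\sigma\sqsubseteq\exists R_x.\Big(M_{\sigma,x}\sqcap\exists R_x^-.\Omega\sqcap\exists R_x.\big(J_{\sigma c}\sqcap\textstyle\bigsqcap_{y\in Y}\exists R_y.(M_{\sigma,y}\sqcap\exists R_y.\Omega)\big)\Big).$$

In the first version, $x$ has class $c+1$ and $Y=\{y\mid(x,y)\notin H_\sigma\}$. In the second, $x$ has class $c$ and $Y$ consists of the letters $y$ of class $c+1$ with $(x,y)\notin V_\sigma$.

For a conjunction $C$ of concept names, build a tree $\mathcal B_C$ from a root labelled by $C$. Close all labels under the inclusions between names. At each node, attach a fresh copy of the right-hand side of every other axiom whose left-hand side the node carries. The result is a model of $(\mathcal T,\{C(a)\})$ that maps homomorphically into every model, so it is tree-universal.

Nodes created for a label $J_\sigma$ are *junctions*, and nodes created for a label $M_{\sigma,x}$ are *midpoints*. A *block* $(\sigma,x)$ consists of such a midpoint and the two equally directed edges through it. We speak of *push blocks* for (T3), and of *launch blocks* and *exit blocks* for the parts of (T4) belonging to $x$ and to $y$.

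To describe walks, put $\langle\varepsilon\rangle_\sigma E=E$ and

$$\langle xw\rangle_\sigma E=\exists R_x.\big(M_{\sigma,x}\sqcap\exists R_x.(J_\sigma\sqcap\langle w\rangle_\sigma E)\big).$$

*Claim 2. A word over $\Gamma_\sigma$ that is not nearly correct has a non-empty factor $w$ with $\mathcal T\models J_\sigma\sqsubseteq\langle w\rangle_\sigma\Omega$.*

We use induction on $k-|\sigma|$. The first version of (T4) handles a defect (D1).

For (D2), let $x'$ and $y'$ have classes $c$ and $c+1$, with $\pi(y')=\overline{\pi(x')}$. By (T2), descending and then ascending the push block $(\sigma c,\pi(y'))$ shows that

$$\mathcal T\models J_{\sigma c}\sqcap E\sqsubseteq\langle x'\rangle_\sigma(J_{\sigma c}\sqcap\langle y'\rangle_\sigma E)$$

for every $E$. Iteration gives $\mathcal T\models J_{\sigma c}\sqcap E\sqsubseteq\langle uu'\rangle_\sigma E$. Take $E=\langle y\rangle_\sigma\Omega$ and apply the second version of (T4) for $x$.

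If there is no defect, then by induction some row, say of class $c+1$, has a factor $xu$ with $\mathcal T\models J_{\sigma c}\sqsubseteq\langle\pi(u)\rangle_{\sigma c}\Omega$. By (T1) and (T2), the right-hand side implies $\langle u\rangle_\sigma\Omega$. Apply the first version of (T4) for $x$.

*Claim 3. If $D_k$ is bounded, then every $\mathcal B_C$ has finitely many $\sim$-classes.*

Nodes carrying $\Omega$ simulate everything. Hence non-root $\Omega$-nodes and launch midpoints are cuts. A segment of a branch that avoids these nodes consists of push blocks, apart from boundedly many nodes at its ends. Going down, the context of each push block is a prefix of the preceding one. So a sufficiently long such segment contains a long sequence of push blocks with one context $\sigma$, all of whose junctions were created for $J_\sigma$.

Read upwards, this sequence spells a long word over $\Gamma_\sigma$. By Claims 1(a) and 2, it has a non-empty factor $w$ with $\mathcal T\models J_\sigma\sqsubseteq\langle w\rangle_\sigma\Omega$. Let $e_0,e_1,\dots,e_{2|w|}$ be the upward path spelling $w$. The subtree of $e_0$ is a model of $\mathcal T$, so it contains a walk $e_0=f_0,f_1,\dots,f_{2|w|}$ witnessing $\langle w\rangle_\sigma\Omega$.

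The pairs $(e_i,f_i)$ extend to a simulation. The last node $f_{2|w|}$ simulates everything. A push midpoint $e_i$ has only the neighbours $e_{i\pm1}$. For a junction $e_i$, the node $f_i$ carries $J_\sigma$ and therefore has copies of all subtrees attached to $e_i$. Thus $e_1\preceq f_1$, and $e_0$ is a cut.

Every node therefore lies at bounded distance below a cut or the root. The tree is finitely branching and has finitely many subtrees up to isomorphism. The cut property gives the claim.

For the other direction we work in $\mathcal B_P$. Let $e_\varepsilon$ be its root, and let $e_{zw}$ be the lower end of the push block $(\varepsilon,z)$ attached to $e_w$.

*Claim 4. Let $w$ and $w'$ be words over $\Gamma_k$, with $w'$ correct. Then $e_w$ satisfies $\langle w'\rangle_\varepsilon P$ iff $w=w'$.*

If $w=w'$, ascend to the root. For the converse, we analyse an arbitrary walk from $e_w$ that reads $w'$. As long as the walk avoids $\Omega$, each letter takes it across a whole block. It can reach $\Omega$ only by descending an exit block or by entering a launch block from below.

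For $z\in\Gamma_k$ and $|\sigma|\le k$, define a letter $z_\sigma\in\Gamma_\sigma$ by $z_\varepsilon=z$ and

$$z_{\sigma c}=\begin{cases}\pi(z_\sigma)&\text{if $z_\sigma$ has class }c+1,\\ \overline{\pi(z_\sigma)}&\text{if $z_\sigma$ has class }c,\end{cases}$$

leaving it undefined otherwise. By (T2), the midpoint of a block $(\sigma,x)$ carries $M_{\varepsilon,z}$ iff $z_\sigma=x$.

Call $z$ *straight* for $\sigma$ if $z_\sigma$ is obtained by the first case at every stage. Then $R_{z_\sigma}=R_z$. In context $\sigma$, such a letter can ascend push blocks and descend launch and exit blocks, but cannot enter them from the opposite end. We need two facts.

- (i) If $(z,z')\in H_k$, $z$ is straight for $\sigma$, and $z'_\sigma$ is defined, then $z'$ is straight for $\sigma$ and $(z_\sigma,z'_\sigma)\in H_\sigma$. This follows by induction on $\sigma$. In an $H$-pair, class $c+1$ can be followed only by $c+1$ or $c+2$, and definedness excludes the latter.
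- (ii) A factor of $w'$ whose letters are all straight for $\sigma$ is mapped by $z\mapsto z_\sigma$ to a correct word. Indeed, at each stage it lies within one row.

Before its first launch, the walk can only ascend push blocks of context $\varepsilon$. Afterwards, let the most recent launch block have context $\sigma$ and end in a junction $f$ created for $J_{\sigma c}$. We maintain the following invariant.

> All letters $z$ read from that launch on are straight for $\sigma$. Since the launch, the walk has used only push blocks of context $\sigma c$ below $f$, descending when $z_\sigma$ has class $c$ and ascending when it has class $c+1$.

Let $z'$ be the next letter. The context of the block it enters is either $\sigma c$ or a prefix of $\sigma$.

If the context is $\sigma c$, then $z'$ is straight for $\sigma$ by (i). When $z'_\sigma$ has class $c$, the role of $z'_{\sigma c}$ is $R_{z'}^-$, so the walk descends a push block. When it has class $c+1$, the letter is straight for $\sigma c$, so the walk ascends a push block or begins a new launch. The invariant is preserved in each case.

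If the context is a prefix of $\sigma$, then $z'$ is straight for that prefix by (i). The walk can neither descend a push block nor enter the launch block above $f$. So it either begins a new launch, which preserves the invariant, or takes an exit block from $f$.

Suppose that it takes an exit. Apply $z\mapsto z_\sigma$ to the letters from the launch to the exit. By (i), class $c+1$ is never followed by class $c$, so all descents precede all ascents. The ascents retrace the descents. We therefore obtain a word $xuu'y$ in which $u$ has class $c$, $u'$ has class $c+1$, $\pi(u')=\overline{\pi(u)}$ and $y\in Y$.

For the first version of (T4), $x$ has class $c+1$, so $u$ and $u'$ are empty and the word is a defect (D1). For the second version it is a defect (D2). Both contradict (ii).

Thus the walk never reaches $\Omega$ and never returns from a launch. Apart from $\Omega$-nodes, only the root carries $P$. A walk ending in $P$ must therefore ascend directly to the root, and so $w=w'$. This proves Claim 4.

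**The reductions.** Put $[\varepsilon]E=E$ and $[zw]E=[w]\,\exists R_z^-.(M_{\varepsilon,z}\sqcap\exists R_z^-.E)$. The only $R_z^-$-neighbour of $e_w$ carrying $M_{\varepsilon,z}$ is the midpoint leading to $e_{zw}$. Hence the root of $\mathcal B_P$ satisfies $[w]E$ iff $e_w$ satisfies $E$.

Let $\mathcal I$ be any tree-universal model of $(\mathcal T,\{P(a)\})$. For each correct $w$ over $\Gamma_k$, the element $a^{\mathcal I}$ satisfies $[w]\langle w\rangle_\varepsilon P$. Choose an element $d_w$ witnessing the inner concept $\langle w\rangle_\varepsilon P$. If $d_w=d_{w'}$, then $a^{\mathcal I}$ satisfies $[w]\langle w'\rangle_\varepsilon P$, and Claim 4 gives $w=w'$. So $\mathcal I$ has at least as many elements as there are correct words over $\Gamma_k$.

Let $D_k$ be the machine system. If $\alpha\in L$, then by Claim 1(b) there are infinitely many correct words. In that case $(\mathcal T,\{P(a)\})$ has no finite tree-universal model, and by Lemma 1 $\mathcal T$ has no admissible learning set. If $\alpha\notin L$, then by Claim 3 the quotients $\mathcal B_C/{\sim}$ are finite tree-universal models, and together they form an admissible learning set. The construction is elementary and Tower is closed under complement. This gives both hardness results.

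Now let $D_k$ be the counter system. Then $\mathcal T$ has size $2^{O(k)}$ and has an admissible learning set. If such a set $\mathcal S$ has $s$ elements in total, then $\mathcal S_P$ has at most $s^s\le2^{2^s}$ elements. There are at least $n_k\ge\mathrm{tower}(k+1)$ correct words, namely the prefixes of the word from Claim 1(b). Hence $s\ge\mathrm{tower}(k-1)$, and shifting $k$ gives the size bound.

**Simple TBoxes.** Flatten (T4) by giving fresh names, all implied by $\Omega$, to its midpoints and its junction. Replace (T3) by

$$J_\sigma\sqsubseteq\exists R_x^-.M_{\sigma,x},\qquad M_{\sigma,x}\sqsubseteq\exists R_x^-.J_\sigma.$$

Build $\mathcal B_C$ as before, but apply the second of these axioms only at the root, at $\Omega$-nodes, and to complete the push block begun by the corresponding first axiom.

Its remaining instances already hold. A midpoint carrying $M_{\sigma,x}$ lies on a block whose context extends $\sigma$. Both ends of that block carry $J_\sigma$, and one is an $r$-neighbour of the midpoint while the other is an $r^-$-neighbour. So $\mathcal B_C$ is again a tree-universal model.

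The fresh names label no midpoint or lower end of a push block. Above its $\Omega$-nodes, $\mathcal B_P$ is unchanged except for these names. Claims 2–4 therefore hold with the same proofs, and the new TBox is simple. ❑

### Proof of Lemma 4.

We use two published results.

- A consistent Horn-$\mathcal{ALCHI}$ knowledge base, and in particular any $\mathcal{ELHI}$ knowledge base, has a model $\mathcal M$ that gives exactly the certain answers to all conjunctive queries and is the unravelling, below the individuals, of a finite generating structure computable in exponential time [15].
- It is decidable in exponential time whether a finite-state process is simulated by a pushdown process [12].

To apply the first result, abbreviate complex assertions by fresh concept names, which are ignored afterwards.

With edges in both directions and concept names represented as loops, $\mathcal M$ is the configuration graph of a pushdown system. Moving to a child pushes a generating edge, moving to the parent pops it, and moving between individuals rewrites the bottom symbol. Since $\mathcal M$ is finitely branching, a finite model $\mathcal I$ of the knowledge base is tree-universal iff $a^{\mathcal I}\preceq a^{\mathcal M}$ for every individual $a$. The second result decides this in elementary time, and whether $\mathcal I$ is a model is checked directly. ❑
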